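# Retrieval versus Recency: Top-K Conformal Calibration on Stationary Markov Chains without Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-based conformal methods calibrate a forecast on the $K$ most similar past examples instead of the $K$ most recent. We compare the two when the data come from a stationary, possibly hidden, Markov chain, with no mixing assumption. For a held-out query and continuous residuals, the mean calibration error of top-$K$ retrieval is at most a constant times the worst-case error $\rho(K)$ of a rolling window of length at least $K$. The constant depends on the key dimension (exponentially), the number of experts and the range of the weights. It does not depend on the chain or the pool size $n$, and the retrieval model may be selected on the pool itself from $e^{n/K}$ candidates. For ergodic chains this yields a dichotomy. If the chain has no asymptotically invariant sets, every fixed Euclidean key with continuous conditional residual laws attains key-conditional coverage whenever $K\to\infty$ and $K/n\to0$. Otherwise, for each such schedule, some observations of the chain make coverage arbitrarily small along a subsequence. The main tool is a new concentration inequality for stationary Markov chains: the largest of $N$ empirical errors of $[0,1]$-valued functions has mean $O(\rho(n/\log(eN)))$.

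## 1 Introduction

Forecast errors come in regimes, and regimes recur. A rolling calibration window forgets earlier visits to the current regime, so recent conformal methods search the whole past for similar contexts (Lee et al., 2025; Neglia et al., 2025). RareCP (Anonymous, 2026) learns several similarity functions, retrieves $K$ residuals with each, and mixes them. Its consistency theorem assumes geometric $\beta$-mixing and a model fitted on independent data.

Long-lived regimes motivate retrieval, but they also make mixing slow. The $K$ nearest examples might come from a few episodes and carry much less than $K$ observations' worth of information. A covariance calculation suggests that this gets worse as the pool grows, since it sums dependence over all $n$ lags. For general stationary processes the danger is real (Section 4).

We prove that for Markov chains only dependence at the time scale $K$ matters. Whenever rolling windows of length $K$ estimate all event frequencies well, so do $K$ retrieved examples within their neighborhood, on average over queries.

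Our main contributions are:

- **A finite-sample comparison.** For every stationary Markov chain, the calibration error of a gated top-$K$ mixture at a held-out query is bounded by a multiple of the rolling-window error (Theorem 1). The model may be chosen from a finite class using the same pool. For polynomially decaying window error and Lipschitz residual laws, the resulting rate is minimax optimal (Theorem 5).
- **An exact condition for consistency.** Stone's conditions on $K$ suffice for an ergodic chain if and only if it has no asymptotically invariant sets (Theorem 2). With RareCP's growth condition and continuous distances, consistency extends to a rolling pool queried along its own trajectory (Theorem 3).
- **Concentration without a spectral gap.** First-moment bounds on window averages imply exponential bounds, apart from the time spent in one small set that is the same for all functions (Theorem 4).

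## 2 Related work

**Conformal prediction under dependence.** Barber et al. (2023) analyze fixed recency weights, and Barber & Pananjady (2025) bound the marginal coverage loss of split conformal prediction under $\beta$-mixing. Conditional guarantees for similarity weights use mixing together with conditions on densities, weights or rates (Lee et al., 2025; Neglia et al., 2025; He & Yang, 2026). We adopt RareCP's separation of calibration error from population error, and its comparison of a top-$K$ set with a deterministic neighborhood.

**Nearest neighbors under dependence.** Stone (1977) proved universal consistency for independent data. Our Lemma 4 is his cone argument, in the population form of Devroye et al. (1994). Extensions treat mixing sequences (Irle, 1997) and Harris recurrent chains (Yakowitz, 1993; Sancetta, 2009). Yakowitz et al. (1999) remarked that a usable Markov condition weaker than Harris recurrence is hard to imagine. For stationary chains, Theorem 2 gives the exact one for nearest neighbors. Ergodicity alone admits counterexamples (Györfi et al., 1998; Nobel, 1999), although online aggregation over neighborhood sizes remains consistent for prediction (Biau & Patra, 2011).

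**Concentration for Markov chains.** Exponential and maximal inequalities usually require a spectral gap (Paulin, 2015), regeneration (Adamczak, 2008) or mixing rates (Rio, 2017; Deb & Mukherjee, 2024). The closest work is by Chatterjee (2023), who relates the worst-case $L^2$ error of window averages to a singular-value gap. Huang & Li (2024) and Zhu (2026) derive Bernstein inequalities from that gap. Our profile involves only bounded functions and first moments, and remains informative when the gap is zero.

**Strong ergodicity.** The absence of asymptotically invariant sets is called strong ergodicity in the theory of group actions (Schmidt, 1981), where it implies a local spectral gap (Marrakchi, 2018; Li et al., 2023). Lemma 3 uses the idea, found in that literature, of deleting a maximal non-expanding set. It then applies a Cheeger inequality (Lawler & Sokal, 1988). The restart argument for Theorem 4 follows the pattern of John & Nirenberg (1961).

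## 3 Method

**Data.** Let $(W_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space. Let $\xi_t,\xi_t'$ be independent uniform variables on $[0,1)$, independent of the chain. An *observation map* produces the history and signed residual $(H_t,E_t)$ as a measurable function of $(W_t,\xi'_t)$. The variable $\xi_t$ only breaks ties. Write $X_t=(W_t,\xi_t,\xi_t')$, with stationary law $\pi$ and transition operator $P$.

This covers stationary autoregressions with overlapping windows, state-space models, and regime-switching models with heavy-tailed durations. The calibration pool consists of the examples at times $1,\dots,n$. A *held-out query* is a state $Z\sim\pi$ independent of the pool, of which the method sees only the history and tie-breaker.

### 3.1 Retrieval and training

**Experts.** Fix $1\le K\le n$. Expert $e\in\{1,\dots,M\}$ maps the history of a state $x$ to a key $u_e(x)\in\mathbb R^d$. For a query $z$, it orders states lexicographically by
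$$\big(\,|u_e(x)-u_e(z)|,\ \ (\xi(x)-\xi(z)) \bmod 1\,\big).$$
It retrieves the first $K$ pool examples and weights them in proportion to a function $a_e(z,x)\in[1/\kappa,1]$ of the two keys. Let $\widehat F_{e,z}$ be their weighted residual CDF. Cosine retrieval with a softmax at fixed temperature is a special case.

**Mixture.** A gate assigns probabilities $w_e(z)$ that depend on the query history. Put
$$\widehat F_z=\sum_e w_e(z)\widehat F_{e,z},\qquad \widehat Q_p(z)=\inf\{r:\widehat F_z(r)\ge p\}.$$
On the residual scale, the prediction interval is $[\widehat Q_{\alpha/2}(z),\widehat Q_{1-\alpha/2}(z)]$.

**Training.** A model consists of the encoders, weighting functions and gate. Training selects a model $\hat\theta$ from a fixed class of $N$ models, by any rule that depends on the pool. For parameters stored in $b$ bits, $N\le 2^b$.

### 3.2 Theoretical analysis

**Recency profile.** For bounded measurable $f$, write $S_jf=\sum_{t=1}^j(f(X_t)-\pi f)$. For real $K>0$ define
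$$\rho(K)=\sup_{j\ge K}\ \sup_{0\le f\le1}\ \frac{\mathbb E|S_jf|}{j}. \tag{1}$$
This is the worst mean error of a rolling window of length at least $K$. The covariance inequality shows that $\rho(K)\to0$ under strong mixing at any rate. It also gives $\rho(K)=O(K^{-1/2})$ when the mixing coefficients are summable.

**Sources of error.** Let $B_{e,z}$ be the set of states $x$ such that the states ranked no later than $x$ have probability at most $K/n$. Tie-breaking ensures $\pi(B_{e,z})=K/n$. Define
$$G_{e,z}(r)=\frac{\pi\big(a_e(z,\cdot)\mathbf 1_{B_{e,z}}\mathbf 1\{E\le r\}\big)}{\pi\big(a_e(z,\cdot)\mathbf 1_{B_{e,z}}\big)},\qquad G_z=\sum_e w_e(z)G_{e,z}.$$
If $F_z$ is the true residual CDF given the query history, then
$$|F_z(\widehat Q_p)-p|\le \underbrace{|G_z(\widehat Q_p)-p|}_{\text{calibration error}}+\underbrace{\sup_r|G_z(r)-F_z(r)|}_{\text{population error}}. \tag{2}$$
For a given model, the population error involves only $\pi$. Temporal dependence enters through the calibration error.

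**Assumptions.** The stationary Markov setting is in force throughout. Individual results also use the following conditions.

- **(A1) Continuous residuals.** The law of $E_t$ has no atoms.
- **(A2) One fixed key.** There is one expert with uniform weights and a fixed key $U_t$. The conditional CDF $F(\cdot\mid u)$ of $E_t$ given $U_t=u$ is continuous.
- **(A3) Continuous distances.** For every $u$ in the support of $U_t$, the law of $|U_t-u|$ has no atoms.

The letter $C$ denotes universal constants.

**Theorem 1 (Retrieval versus recency).** *Assume (A1). For every $p\in(0,1)$, every training rule and a held-out query $Z$, the selected model satisfies*
$$\mathbb E\,\big|G_Z(\widehat Q_p(Z))-p\big|\ \le\ C\kappa M5^d\ \rho\!\left(\min\Big\{K,\frac{n}{\log(eN)}\Big\}\right). \tag{3}$$

By (7) below, $\rho(K/2)\le6\rho(K)$. Training on the pool therefore changes only the constant as long as $\log N\le n/K$.

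**Consistency as the pool grows.** Say that the chain has *frozen regimes* if it has asymptotically invariant sets, that is, sets $A_j$ with
$$\inf_j \mathbb P(W_0\in A_j)\,\mathbb P(W_0\notin A_j)>0,\qquad \mathbb P(W_0\in A_j,\ W_1\notin A_j)\to0 .$$

**Theorem 2 (Dichotomy).** *Let $(W_t)$ be ergodic, and let the query be held out.*

*(i) Suppose there are no frozen regimes. Then $\rho(K)\to0$. For every observation map and key satisfying (A2), every $p\in(0,1)$, and every schedule with $K_n\to\infty$ and $K_n/n\to0$,*
$$\mathbb E\,\big|F(\widehat Q_p(Z)\mid U(Z))-p\big|\to0 .$$

*(ii) Suppose there are frozen regimes. For every $\varepsilon>0$ and every schedule with $K_n/n\to0$, there are an observation map and a real-valued key satisfying (A2) such that, for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\widehat Q_{\alpha/2}(Z)\le E(Z)\le \widehat Q_{1-\alpha/2}(Z)\big)\le\varepsilon .$$

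In deployment the query continues the series that supplied the pool. The positive result extends to this case under the schedule used by RareCP.

**Theorem 3 (Rolling pool).** *Assume (A2), (A3) and no frozen regimes. Let $K_n/n\to0$ and $\log(en/K_n)/K_n\to0$. Use the pool at times $-n,\dots,-1$ for the query at time $0$. Then for every $p\in(0,1)$,*
$$\mathbb E\,\big|F(\widehat Q_p\mid U_0)-p\big|\to0 .$$

Since $F(E_0\mid U_0)$ is uniform and independent of $U_0$, coverage conditional on $U_0$ tends to $1-\alpha$ in mean. If the law of $E_0$ given the observed past depends only on $U_0$, the same holds conditional on that past.

**The underlying inequality.** Let $V_n(A)=\sum_{t=1}^n\mathbf 1_A(X_t)$ count visits to $A$.

**Theorem 4 (Concentration from first moments).** *Let $(X_t)$ be any stationary Markov chain on a standard Borel space whose law $\pi$ has no atoms. For every integer $K\ge1$ there is a set $T$ with $\pi(T)\le C\rho(K)$ such that, for all $n$ and all $f$ with values in $[0,1]$,*
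$$\mathbb E\exp\left\{\frac{|S_nf|-V_n(T)}{CK\rho(K)}\right\}\le e^{1+n/K}. \tag{4}$$
*Consequently, for such functions $f_1,f_2,\dots$, weights $\nu_i>0$ with $\sum_i\nu_i\le1$, and any random index $I$,*
$$\mathbb E|S_nf_I|\le C\rho(K)\big(n+K+K\,\mathbb E\log(1/\nu_I)\big). \tag{5}$$
*In particular,*
$$\mathbb E\max_{i\le N}\frac{|S_nf_i|}{n}\le C\rho\!\left(\frac{n}{\log(eN)}\right). \tag{6}$$

For independent data, (6) is the usual bound $\sqrt{\log(eN)/n}$. In general, estimating $N$ means from $n$ observations is no harder, up to a constant, than estimating the worst single mean from $n/\log(eN)$ observations. Irreducibility, reversibility and a spectral gap are not required.

## 4 Sharpness

**No method has a better rate.** At $n=K$, retrieval with uniform weights is a rolling window, so $\rho$ is the natural benchmark. It also governs the error when $n\gg K$.

Fix $\gamma\in(0,1/2]$. Let $\mathcal P_{\gamma,d}$ contain the processes of Section 3 such that:

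- $\rho(k)\le6k^{-\gamma}$ for all $k\ge1$;
- $H_t$ is uniform on $[0,1]^d$;
- the conditional residual CDFs are continuous and satisfy $\sup_r|F(r\mid h)-F(r\mid h')|\le|h-h'|$.

**Theorem 5 (Minimax rate).** *Fix $p\in(0,1)$. For a held-out query and all sufficiently large $n$,*
$$\inf_{\widehat Q}\ \sup_{\mathcal P_{\gamma,d}}\ \mathbb E\,\big|F(\widehat Q\mid H(Z))-p\big|\ \asymp\ n^{-\gamma/(1+\gamma d)},$$
*with constants depending only on $d$. The infimum is over all functions of the observed pool and the query history, possibly randomized. Top-$K$ retrieval with $K=\lceil n^{1/(1+\gamma d)}\rceil$ attains the rate.*

**The Markov property cannot be dropped.** Draw a list of $K$ independent key–residual pairs, uniform on the unit square. Let the examples be independent draws from this list. The process is stationary, and (1), computed over functions of one example, is at most $K^{-1/2}$.

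Take $n=4K^2$. By Chebyshev's inequality, the list entry nearest to the query occurs at least $K$ times with probability at least $1-1/K$. Retrieval then returns $K$ copies of one uniform residual. The mean calibration error is thus at least $(1-1/K)/4$, although windows of length $K$ are accurate.

## 5 Conclusion

For stationary Markov data, the calibration error of $K$ retrieved examples is controlled by that of $K$ consecutive examples, however large the pool. Slow mixing affects the rate only through the profile $\rho$. Among ergodic chains, frozen regimes are the only obstruction to consistency for every key.

### 5.1 Limitations

The factor $5^d$ makes (3) a statement about rates, not a numerical guarantee for high-dimensional keys. The profile is a worst case over functions of the full state, including hidden components. Our finite-sample bounds concern held-out queries, and Theorem 3 gives no rate. We do not show that training makes the population error in (2) small. RareCP's theorem allows some nonstationary and non-Markov pools, which ours do not.

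### 5.2 Future work

It remains open whether (3) holds for a rolling pool and whether Theorem 3 needs its logarithmic growth condition. A version for drifting chains would also account for the ability of a rolling window to forget.

## A Concentration from first moments

### A.1 Setup

Fix an integer $K$, and write $\rho=\rho(K)$ and $\Delta=3K\rho$. In this appendix $f$ takes values in $[0,1]$, and $\mathbb P_x$ is the law of the chain given $X_0=x$.

For $j<K$, the sum $S_jf$ is $S_{j+K}f$ minus a shifted copy of $S_Kf$. Hence
$$\mathbb E|S_jf|\le\Delta\qquad(0\le j\le2K). \tag{7}$$
Taking $j=1$ and the indicator of a set of probability $1/2$ shows that $\Delta\ge1/2$.

If $\rho>2^{-20}$, then (4) holds with $T$ equal to the whole space. We therefore assume $\rho\le2^{-20}$ and put $m=\lceil2^{14}\Delta\rceil$. Then
$$K\rho\le m\le2^{17}K\rho,\qquad 8m\le K .$$

We first bound the running maximum of a sum. This shows that each $f$ has only a small set of bad starting states. We then construct one set $T$ outside which visits to any small set have exponential tails.

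### A.2 Three lemmas

**Lemma 1 (Running maximum).** *For all $f$ and $s>0$, $\ \mathbb P(\max_{j\le2K}|S_jf|\ge s)\le512\Delta/s$.*

*Proof.* Put $L=2K$. Let $p_\mu(s)$ be the supremum of this probability over $f$ with $\pi f\le\mu$. Fix such an $f$, write $\bar f=f-\pi f$, and define
$$g=\frac1L\sum_{j=1}^L\sum_{i=1}^jP^i\bar f,\qquad r=P(\bar f+g)-g=\frac1L\sum_{j=1}^LP^{j+1}\bar f .$$
By (7), $\|g\|_1\le\Delta$ and $\|r\|_1\le\Delta/L$.

The process $Y_j=S_jf+g(X_j)$ has conditional drift $r(X_j)$. Thus $|Y_j|+\sum_{0\le i<j}|r(X_i)|$ is a submartingale, and its mean at time $L$ is at most $3\Delta$. By the inequalities of Doob and Markov, the event
$$\max_{j\le L}|Y_j|<s/4,\qquad |S_Lf|<s/2 \tag{8}$$
fails with probability at most $14\Delta/s$.

Let $s\ge64\Delta$ and $A=\{|g|\ge s/4\}$, so that $\pi(A)\le1/16$. Suppose that (8) holds and $|S_jf|\ge s$ for some $j\le L$. The sum decreases by at most $\mu$ per step, so there are two cases.

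- If $S_jf\ge s$, then $S_tf\ge s/2$ for $j\le t\le j+s/(2\mu)$. By (8), all these times precede $L$.
- If $S_jf\le-s$, then $j\ge s/\mu$, and $S_tf\le-s/2$ for $j-s/(2\mu)\le t\le j$.

In both cases (8) forces $X_t\in A$ at $s/(2\mu)$ or more consecutive times in $[1,L]$. Over this run $S_t\mathbf 1_A$ rises by at least $15s/(32\mu)$. Hence $\max_{t\le L}|S_t\mathbf 1_A|\ge s/(8\mu)$, and
$$p_\mu(s)\le14\Delta/s+p_{1/16}\big(s/(8\mu)\big)\qquad(s\ge64\Delta).$$

For $\mu=1/16$ the argument on the right is $2s$. Since $p_\mu$ vanishes beyond $L$, iteration gives $p_{1/16}(s)\le28\Delta/s$. Taking $\mu=1$ now gives $p_1(s)\le238\Delta/s$ for $s\ge512\Delta$. For smaller $s$ the claim is trivial. ∎

**Lemma 2 (Few bad starting states).** *For every $f$, the set*
$$A_f=\Big\{x:\ \mathbb P_x\big(\max_{j\le K}|S_jf|\ge m\big)>1/8\Big\}$$
*has $\pi(A_f)\le2\rho$.*

*Proof.* Let $\tau\ge1$ be the first visit to $A_f$. The strong Markov property and Lemma 1 give
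$$\tfrac18\,\mathbb P(\tau\le K)\le\mathbb P\big(\max_{j\le2K}|S_jf|\ge m/2\big)\le\tfrac1{16}.$$
So $\tau>K$ with probability at least $1/2$. On that event $S_K\mathbf 1_{A_f}=-K\pi(A_f)$. Hence $K\pi(A_f)/2\le K\rho$. ∎

**Lemma 3 (One exceptional set).** *There is a set $T$ with $\pi(T)\le6\rho$ such that, for every $B$ disjoint from $T$ and every $n$,*
$$\mathbb E\exp\left\{\frac{V_n(B)}{2^{13}m}\right\}\le\exp\left\{\Big(1+\frac nm\Big)\frac{\pi(B)}8\right\}.$$

*Proof.* Let $Q=(8m)^{-1}\sum_{j=1}^{8m}P^j$. Let $J$ be the symmetrization of the measure $\pi(dx)Q(x,dy)$. Both marginals of $J$ equal $\pi$. With the inner product and norm of $L^2(\pi)$, put
$$\mathcal E(\psi)=\langle\psi,(I-Q)\psi\rangle=\tfrac12\iint(\psi(x)-\psi(y))^2\,dJ .$$

*Step 1: construction of $T$.* Suppose $\pi(B)\le1/8$ and $x\notin A_{\mathbf 1_B}$. Since $8m\le K$,
$$Q\mathbf 1_B(x)=\pi(B)+\frac{\mathbb E_xS_{8m}\mathbf 1_B}{8m}\le\frac18+\frac18+\frac18 .$$
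Lemma 2 then gives $J(B\times B)\le\frac38\pi(B)+2\rho$.

Call $B$ *sticky* if $\pi(B)\le1/8$ and $J(B\times B)\ge\frac34\pi(B)$. Every sticky set has $\pi(B)\le6\rho\le1/16$, and increasing unions of sticky sets are sticky. Start from the empty set. At stage $i$, pass to a sticky superset whose measure is within $2^{-i}$ of the supremum over such supersets. The union $T$ is sticky and maximal up to null sets.

Write $D=T^c$. If $B\subset D$ and $0<\pi(B)\le1/16$, then $T\cup B$ has measure at most $1/8$ and is not sticky. Subtracting the inequality for $T$ gives $J(B\times(T\cup B))<\frac34\pi(B)$. Therefore
$$J\big(B\times(D\setminus B)\big)\ge\pi(B)/4. \tag{9}$$

*Step 2: a Cheeger inequality.* For bounded $\psi\ge0$, put $\zeta=(\psi-4\|\psi\|)_+$. Then $\pi(\zeta>0)\le1/16$. Apply (9) to the sets $D\cap\{\zeta^2>s\}$, integrate over $s>0$, and use Cauchy–Schwarz:
$$\frac14\int_D\zeta^2\,d\pi\le\frac12\iint_{D\times D}|\zeta^2(x)-\zeta^2(y)|\,dJ\le\Big(2\mathcal E(\psi)\int_D\zeta^2\,d\pi\Big)^{1/2}.$$
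So $\int_D\zeta^2\,d\pi\le32\,\mathcal E(\psi)$. Since $\psi^2\le32\|\psi\|^2+2\zeta^2$, every $B\subset D$ satisfies
$$\int_B\psi^2\,d\pi\le32\pi(B)\|\psi\|^2+64\,\mathcal E(\psi).$$

Let $R=(I+Q)/2$. Because $Q$ is a contraction,
$$\|R\psi\|^2\le\|\psi\|^2-\tfrac12\mathcal E(\psi)\le\int\psi^2\Big(1+\frac{\pi(B)}4-\frac{\mathbf 1_B}{128}\Big)d\pi\le e^{\pi(B)/4}\int\psi^2e^{-\mathbf 1_B/128}\,d\pi .$$
Equivalently, for bounded $\chi\ge0$,
$$\big\|R\big(e^{\mathbf 1_B/256}\chi\big)\big\|\le e^{\pi(B)/8}\|\chi\|. \tag{10}$$

*Step 3: return to the original clock.* Let $0=t_0\le t_1\le\cdots$ have independent increments, independent of the chain. Each increment is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,8m\}$. Then $(X_{t_i})$ is a stationary chain with operator $R$. With $k=\lfloor n/m\rfloor+1$, iterating (10) gives
$$\mathbb E\exp\Big\{\frac1{256}\sum_{i=1}^k\mathbf 1_B(X_{t_i})\Big\}\le e^{k\pi(B)/8}. \tag{11}$$

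Fix $1\le t\le n$, and let $\sigma\ge0$ be the first index with $t_\sigma\ge t-8m$. Then $t_\sigma\le t-1$. The mean increment is at least $2m$, so Wald's identity gives $\mathbb E\sigma\le n/(2m)$. Thus $\sigma\le k-1$ with probability at least $1/2$. The next point equals $t$ with conditional probability $1/(16m)$. Hence
$$\sum_{i=1}^k\mathbb P(t_i=t)\ge\frac1{32m}.$$
Applying Jensen's inequality to the expectation over $(t_i)$ in (11) finishes the proof. ∎

### A.3 Proof of Theorem 4

Fix $f$ and divide time into pieces as follows, starting at $t=0$.

- If $X_t\in A_f$, advance one step.
- Otherwise start a *trial*. It ends after $K$ steps, or earlier as soon as the centered sum since time $t$ reaches $m$ in absolute value.

Let $\ell\le n$ be the number of trials started before time $n$. A trial, or an initial part of one, changes the sum by at most $m+1\le2m$. Therefore
$$|S_nf|-V_n(T)\le \Lambda:=2m\ell+V_n(A_f\setminus T)+1 .$$

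Given the past, a trial lasts all $K$ steps with probability at least $7/8$. Assign a factor $1/2$ to such a trial and a factor $4$ to a shorter one. The product of these factors is a supermartingale. At most $1+n/K$ full-length trials start before time $n$, so optional stopping gives $\mathbb E\,4^{\ell}\le8^{1+n/K}$.

Lemmas 2 and 3, together with $\rho/m\le1/K$, give
$$\mathbb E\exp\Big\{\frac{V_n(A_f\setminus T)}{2^{13}m}\Big\}\le e^{(1+n/K)/4}.$$
By Cauchy–Schwarz, $\mathbb E\exp\{\Lambda/(2^{14}m)\}\le e^{3(1+n/K)}$. Jensen's inequality for the cube root and the bound $m\le2^{17}K\rho$ prove (4).

Let $Y_i$ be the exponent in (4) for $f_i$. Then
$$\mathbb E[\nu_Ie^{Y_I}]\le\sum_i\nu_i\,\mathbb Ee^{Y_i}\le e^{1+n/K}.$$
Jensen's inequality and $\mathbb EV_n(T)=n\pi(T)$ give (5).

If $\log N\le n$, take $\nu_i=1/N$ and $K=\lceil n/\log(eN)\rceil$ in (5). Then $K\log N\le2n$, which gives (6). If $\log N>n$, then (6) follows from $\rho(1)\ge1/2$. ∎

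## B Retrieval bounds

### B.1 Calibration error

Write $q=K/n$. We suppress the expert index when only one expert is involved.

**Lemma 4 (Bounded overlap).** *For every state $x$, $\ \pi\{z:x\in B_z\}\le5^dq$.*

*Proof.* Let $y$ be the key of $x$. A maximal $1/2$-separated set of unit vectors has at most $5^d-3^d$ elements, by comparing volumes. It divides $\mathbb R^d\setminus\{y\}$ into cones with apex $y$, in each of which all angles are less than $\pi/3$. If $u,u'$ lie in one cone and $|u'-y|\le|u-y|$, then $|u-u'|<|u-y|$.

Suppose $x\in B_z$ and $z$ has key $u\ne y$. All keys in the cone of $u$ within distance $|u-y|$ of $y$ are ranked before $x$. This truncated cone therefore has mass at most $q$. The truncated cones are nested, so each cone contributes query mass at most $q$.

Finally, let $a$ be the mass of the key $y$. A query with this key has $x\in B_z$ only if $a\cdot((\xi(x)-\xi(z))\bmod1)\le q$. Such queries also have mass at most $q$. ∎

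The next lemma combines about $n/K$ random neighborhoods into a single bounded function, to which Theorem 4 applies.

**Lemma 5 (Local sums).** *Let $\log N\le n$, $\Gamma=5^d$ and $K_*=\min\{K,n/\log(eN)\}$. Fix an expert index. For each model $\theta$, query $z$ and integer $i\ge1$, let $f_{\theta,z,i}$ be a function with $|f_{\theta,z,i}|\le\mathbf 1_{B_{\theta,z}}$, jointly measurable in $z$ and the state. For any index $\hat\imath$ depending on the pool and the held-out query,*
$$\mathbb E\big|S_nf_{\hat\theta,Z,\hat\imath}\big|\le C\,\Gamma K\rho(K_*)\,\mathbb E\log(2\hat\imath).$$

*Proof.* Draw $k=\lceil n/K\rceil$ independent queries $z_1,\dots,z_k$, independent of the pool. Let $c_\theta(x)$ be the number of $j$ with $x\in B_{\theta,z_j}$. Put
$$b_\theta(x)=\mathbb E\Big[\frac1{1+\#\{j\ge2:x\in B_{\theta,z_j}\}}\Big].$$
Lemma 4 and Jensen's inequality give $b_\theta\ge1/(1+\Gamma)$. For signs $\sigma_j$ and indices $i_j$, define
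$$\Phi=\frac1{c_\theta b_\theta}\sum_{j=1}^k\sigma_jf_{\theta,z_j,i_j},$$
with $0/0=0$. Then $|\Phi|\le2\Gamma$.

Conditionally on the queries, these functions form a fixed countable family. Give $\Phi$ the weight $N^{-1}\prod_j[2i_j(i_j+1)]^{-1}$. These weights sum to one.

Now choose $\theta=\hat\theta$, let $i_j$ be the value of $\hat\imath$ at $z_j$, and let $\sigma_j$ be the sign of $S_nf_{\hat\theta,z_j,i_j}$. Apply (5) to $(\Phi+2\Gamma)/(4\Gamma)$ with window length $\lceil K_*\rceil\le K$. Since $\lceil K_*\rceil\log N\le2n\le2Kk$, we get
$$\mathbb E\,S_n\Phi\le C\,\Gamma\rho(K_*)\,Kk\,\mathbb E\log(2\hat\imath).$$

On the other hand, condition on the pool and on $z_j$. At each $x\in B_{\hat\theta,z_j}$, the factor $1/(c_{\hat\theta}(x)b_{\hat\theta}(x))$ has mean one over the other queries. By linearity of $S_n$ and Fubini's theorem,
$$\mathbb E\,S_n\Phi=k\,\mathbb E\big|S_nf_{\hat\theta,Z,\hat\imath}\big| .$$
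Dividing by $k$ proves the lemma. ∎

**Proof of Theorem 1.** The claim is trivial if $\log N>n$, so assume otherwise.

For each expert, the retrieved set and $\{t:X_t\in B_{e,z}\}$ are nested. They differ in $|S_n\mathbf 1_{B_{e,z}}|$ examples. The function
$$f_{e,z,r}=a_e(z,\cdot)\,\mathbf 1_{B_{e,z}}\big(\mathbf 1\{E\le r\}-G_{e,z}(r)\big)$$
has mean zero, and the retrieved weights sum to at least $K/\kappa$. Therefore
$$|\widehat F_z(r)-G_z(r)|\le\frac\kappa K\sum_{e=1}^M\big(|S_nf_{e,z,r}|+|S_n\mathbf 1_{B_{e,z}}|\big).$$
Apply Lemma 5 to these $2M$ terms. For any thresholds $r_i$ that depend only on the model and the query,
$$\mathbb E\big|\widehat F_Z(r_{\hat\imath})-G_Z(r_{\hat\imath})\big|\le\varepsilon\,\mathbb E\log(2\hat\imath),\qquad \varepsilon:=C\kappa M5^d\rho(K_*). \tag{12}$$

By (A1), $G_z$ is continuous. For $j\ge0$, let $r_{2j+1}$ and $r_{2j+2}$ be its quantiles at levels $p+j\varepsilon$ and $p-j\varepsilon$. Set a threshold to zero if its level is outside $(0,1)$.

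Put $\delta=|G_Z(\widehat Q_p)-p|$. Let $j$ be the largest integer with $j\varepsilon<\delta$, or $0$ if $\delta=0$. Choose $\hat\imath$ as follows.

- If $G_Z(\widehat Q_p)>p$, take $\hat\imath=2j+1$. Then $r_{\hat\imath}<\widehat Q_p$, so $\widehat F_Z(r_{\hat\imath})<p$.
- If $G_Z(\widehat Q_p)<p$, take $\hat\imath=2j+2$. Then $r_{\hat\imath}>\widehat Q_p$, so $\widehat F_Z(r_{\hat\imath})\ge p$.
- If $\delta=0$, take $\hat\imath=1$.

In every case the discrepancy in (12) is at least $j\varepsilon\ge\delta-\varepsilon$, and $2\hat\imath\le4\delta/\varepsilon+4$. With $x=\mathbb E\delta/\varepsilon$, Jensen's inequality gives $x-1\le\log(4x+4)$. Hence $x\le4$. ∎

### B.2 The dichotomy

We use Pólya's theorem in the following form. If random CDFs converge in probability at each $r$ to a continuous random CDF, then they converge uniformly in probability. To see this, pass to subsequences that converge almost surely at all rationals.

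**Lemma 6 (Localization).** *Under (A2), if $K_n/n\to0$, then $\mathbb E\sup_r|G_Z(r)-F(r\mid U(Z))|\to0$.*

*Proof.* Fix $r$ and let $\phi(u)=F(r\mid u)$. Then $G_z(r)$ is the average of $\phi(U)$ over $B_z$. Choose a bounded continuous $\phi_0$ with $\mathbb E|\phi(U)-\phi_0(U)|\le\eta$. By Lemma 4, replacing $\phi$ with $\phi_0$ changes this average by at most $5^d\eta$ in mean over $z$.

For keys in the support, the radius of $B_z$ tends to zero. So the average of $\phi_0$ tends to $\phi_0(U(z))$. Letting $\eta\to0$ gives convergence at $r$, and Pólya's theorem finishes the proof. ∎

**Proof of Theorem 2(i).** We show that $\rho(K)\not\to0$ implies frozen regimes. This step does not use ergodicity.

If $\rho(K)\not\to0$, there are $c>0$, arbitrarily large $k$, and functions $f$ with values in $[0,1]$ such that $\mathbb E(S_kf)^2\ge ck^2$. Expanding the square gives
$$\mathbb E(S_kf)^2\le k+2k\max_{\ell<k}\Big\|\sum_{j=1}^\ell P^j\bar f\Big\|_1 .$$
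For the maximizing $\ell$, put $g=k^{-1}\sum_{j=1}^\ell P^j\bar f$. This is a function of $W$ alone. For large $k$ it satisfies
$$|g|\le1,\qquad \pi g=0,\qquad \|g\|_1\ge4b,\qquad \|(I-P)g\|_\infty\le2/k,$$
where $b=c/16$.

The positive and negative parts of $g$ both have mean at least $2b$. So for $0<s<b$, the set $\{g>s\}$ and its complement have probability at least $b$. Moreover,
$$\int_0^b\mathbb P\big(g(W_0)>s\ge g(W_1)\big)\,ds\le\mathbb E|g(W_1)-g(W_0)|\le\sqrt{2\langle g,(I-P)g\rangle}\le\frac2{\sqrt k}.$$
Choosing a suitable level set for each $k$ produces frozen regimes.

In their absence, then, $\rho(K)\to0$. Theorem 1 with $N=M=\kappa=1$ and Lemma 6 give the claim. ∎

**Proof of Theorem 2(ii).** Pass to a subsequence along which $\mathbf 1_{A_j}$ converges weakly in $L^2$. Since $\|(I-P)\mathbf 1_{A_j}\|_1\to0$, the limit is $P$-invariant. By ergodicity it is a constant $a\in(0,1)$. Thus $A_j$ is asymptotically independent of every fixed event.

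Fix an integer $L\ge\max\{2,3/\varepsilon\}$ and put $\eta=1/(2L)$. Given $n$ and a finite partition of the state space of $W$ into sets of positive probability, there is a function $s(W)\in\{0,\dots,L-1\}$ such that:

- **(a)** on each cell of the partition, each value has conditional probability within $\eta$ of $1/L$;
- **(b)** $s(W_1)=\dots=s(W_n)$ with probability at least $1-\eta$.

To construct it, choose $I$ so that a Binomial$(I,a)$ variable modulo $L$ takes each value with probability within $\eta/2$ of $1/L$. Set $s=\sum_{i\le I}\mathbf 1_{A_{j_i}}\bmod L$, and choose $j_1,j_2,\dots,j_I$ successively large enough.

Define $E=L\xi'$ and $Y=\lfloor E\rfloor$. We construct functions $s_j$ and increasing pool sizes $n_j$ recursively. Suppose that all $L^j$ values of $(Y,s_1,\dots,s_{j-1})$ have positive probability. The chain $(X_t)$ is ergodic and $K_n/n\to0$. We can therefore choose $n_j$ so that, with probability at least $1-\eta$, each value occurs at least $K_{n_j}$ times in the pool. Then choose $s_j$ satisfying (a) for the partition generated by $s_1,\dots,s_{j-1}$, and (b) for $n=n_j$. Property (a) preserves positivity.

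Take the history and key to be
$$H=U=\sum_{j\ge1}(2L)^{-j}b_j,\qquad b_j=(Y+s_j(W))\bmod L .$$
Given $(W,Y)$, the residual is uniform on $[Y,Y+1)$, so (A2) holds. Keys sharing their first $j$ digits are less than $(2L)^{-j}/2$ apart. All other pairs of keys are farther apart than that.

At pool size $n_j$, with probability at least $1-2\eta$, all the counts above are at least $K_{n_j}$ and $s_j$ has a common value $s$ on the pool. At least $K_{n_j}$ examples then share the first $j$ digits of the query. Every retrieved example consequently has
$$Y=\big(Y(Z)+s_j(Z)-s\big)\bmod L .$$
The interval can cover $E(Z)$ only if $s_j(Z)=s$. Since $Z$ is independent of the pool, this has probability at most $1/L+\eta$. Coverage is thus at most $1/L+3\eta\le\varepsilon$. ∎

### B.3 The rolling pool

The following bracketing lemma is standard (compare Clarkson, 1987; Braverman et al., 2021). We include a proof for general measures.

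**Lemma 7 (Brackets for balls).** *For every probability measure $\mu$ on $\mathbb R^d$ and $\delta\in(0,1)$, there are at most $(C_d/\delta)^{C_d}$ pairs of Borel sets $B^-\subset B^+$ with $\mu(B^+\setminus B^-)\le\delta$ such that every closed ball lies between the members of some pair.*

*Proof.* Put $\ell_y(v)=\langle v,(y,|y|^2,1)\rangle$. Every closed ball has the form $\{y:\ell_y(v)\ge0\}$ for some $v\in[-1,1]^{d+2}$.

For a collection of at most $d+3$ vectors $v_i$, consider the set of $y$ for which the numbers $\ell_y(v_i)$ include both a positive and a negative one. These sets form a VC class whose dimension depends only on $d$. By the VC uniform deviation bound, some set $\mathcal Y$ of at most $C_d/\delta^2$ points meets every such set of measure greater than $\delta$.

The hyperplanes $\{\ell_y=0\}$, $y\in\mathcal Y$, cut the cube into closed polytopes. The total number of their vertices is polynomial in $|\mathcal Y|$. By Carathéodory's theorem, $v$ is a convex combination, with positive coefficients, of at most $d+3$ vertices $v_i$ of one polytope. Put
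$$B^-=\bigcap_i\{y:\ell_y(v_i)\ge0\},\qquad B^+=B^-\cup\bigcup_i\{y:\ell_y(v_i)>0\}.$$
These sets bracket the ball. Their difference belongs to the VC class and misses $\mathcal Y$, so its measure is at most $\delta$. Counting the choices of vertices finishes the proof. ∎

We also use the Besicovitch covering theorem (Mattila, 1995, Theorem 2.7). Any finite family of closed balls in $\mathbb R^d$ has $C_d$ subfamilies, each pairwise disjoint, whose union covers all the centers.

**Proof of Theorem 3.** By stationarity, we may average over query times $t=n+1,\dots,2n$, each using its preceding $n$ examples.

Let $\mu$ be the key law. Let $B_u$ be the smallest closed ball about $u$ of mass $q=K_n/n$, which exists by (A3). Write $G_u$ for the residual CDF given $U\in B_u$. Fix a threshold $r$ and $\eta\in(0,1)$, and let $\chi=\mathbf 1\{E\le r\}$.

*Step 1: good keys.* For large $n$, divide $\{1,\dots,2n\}$ into at most $2/\eta+1$ intervals $I$ of length at most $2\eta n$. Let $S_I$ denote the centered sum over $I$, and put
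$$D(u)=\sum_I\big(|S_I(\mathbf 1_{B_u}\chi)|+|S_I\mathbf 1_{B_u}|\big).$$
Each pool consists of whole intervals and at most two partial ones. For either function, the centered sum over part of $I$ is at most $|S_I\mathbf 1_{B_u}|+2\eta K_n$ in absolute value. Its centered sum over a pool is therefore at most $2D(u)+4\eta K_n$ in absolute value.

The retrieved set and the set of pool examples in $B_{U_t}$ are nested. Hence
$$|\widehat F_t(r)-G_{U_t}(r)|\le4D(U_t)/K_n+8\eta .$$
Call $t$ *bad* if $D(U_t)>\eta K_n$. At all other query times the error is at most $12\eta$.

*Step 2: a uniform bound.* Fix $\delta\in(0,1)$ and take brackets of width $\delta q$. Consider the following deterministic family of functions:

- signed sums of at most $n/K_n$ indicators of disjoint lower brackets, multiplied by $1$ or $\chi$;
- indicators of unions of at most $n/K_n$ sets, each of the form $B^+$ or $B^+\setminus B^-$.

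The logarithm of its size is $O\big((n/K_n)\log(en/K_n)\big)=o(n)$. The proof of Theorem 2(i) gives $\rho\to0$. Apply (5) with a fixed but arbitrarily large window length. It shows that all centered sums of these functions, over all intervals $I$, are uniformly $o_{\mathbb P}(n)$.

*Step 3: few disjoint bad balls.* Take pairwise disjoint balls $B_{u_1},\dots,B_{u_j}$ centered at bad query keys. Necessarily $j\le n/K_n$. Let $R$ be the union of their bracket differences, so that $\mu(R)\le\delta$.

The sets $B_{u_i}\setminus B^-_{u_i}$ are disjoint subsets of $R$. Replacing each ball by its lower bracket therefore changes $\sum_iD(u_i)$ by at most $2\big(V_{2n}(U\in R)+2n\delta\big)$. Step 2 gives
$$j\eta K_n\le\sum_iD(u_i)\le8\delta n+o_{\mathbb P}(n),$$
uniformly over such families. Since $\delta$ is arbitrary, the largest such family has size $o_{\mathbb P}(n/K_n)$.

*Step 4: few bad times.* By the Besicovitch theorem, $o_{\mathbb P}(n/K_n)$ of these balls cover all bad query keys. The union of their upper brackets has measure $o_{\mathbb P}(1)$. By Step 2 it is visited $o_{\mathbb P}(n)$ times. The fraction of bad times therefore tends to zero in probability.

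Since $\eta$ is arbitrary, $\widehat F_0(r)-G_{U_0}(r)\to0$ in probability. Lemma 6 involves only the marginal law of the query, so $G_{U_0}(r)\to F(r\mid U_0)$ in probability. Pólya's theorem and continuity of $F(\cdot\mid U_0)$ now give
$$|F(\widehat Q_p\mid U_0)-p|\le\sup_r|\widehat F_0(r)-F(r\mid U_0)|\to0$$
in probability, and hence in mean. ∎

## C The minimax rate

**Proof of Theorem 5.** For the upper bound, use $H$ as the key with uniform weights. Neighborhoods of mass $K/n$ have radius at most $C_d(K/n)^{1/d}$. By (2) and Theorem 1, the error is at most $C_d\big(K^{-\gamma}+(K/n)^{1/d}\big)$. The stated $K$ gives the rate.

For the lower bound, we hide part of the residual law in episodes that the pool is likely to miss.

*Construction.* Put
$$\varepsilon=\big\lceil n^{\gamma/(1+\gamma d)}\big\rceil^{-1},\qquad K_0=\varepsilon^{-1/\gamma},\qquad m=\lceil8n\varepsilon^{d+1}\rceil .$$
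Then $n\varepsilon^d\le K_0$ and $m\le9\varepsilon K_0$. Take $n$ large enough that $\varepsilon\le\min\{p,1-p\}/2$.

Divide $[0,1]^d$ into cubes $c$ of side $\varepsilon$, and give each a sign $\sigma_c$. For $h\in c$ define
$$\beta(h)=\tfrac12+\sigma_c\operatorname{dist}(h,\partial c)/\varepsilon .$$

A fresh state has a uniform history $H$ and an independent type. It has type 1 with probability $\lambda=\varepsilon/(m(1-\varepsilon)+\varepsilon)\le2\varepsilon/m$, and type 0 otherwise.

- A type-0 state has a residual uniform on $[0,1]$. It is replaced by a fresh state at the next step.
- A type-1 state has a residual uniform on $[-1,0]$ with probability $\beta(H)$, and uniform on $[1,2]$ otherwise. At each step it is replaced with probability $1/m$ and otherwise kept.

In stationarity, $H$ is uniform and type 1 has probability $\varepsilon$. Since $\varepsilon\beta$ is 1-Lipschitz, the required bound on $F$ holds.

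*The profile.* Let $0\le f\le1$. Averaging out the auxiliary uniform variables changes the mean error of a window of length $k$ by at most $k^{-1/2}/2$. Let $a$ be the mean of $f$ on type 0, and split $f-a=f_0+f_1$ according to type. The variables $f_0(W_t)$ are centered and uncorrelated, so they contribute at most $k^{-1/2}/2$.

We have $\mathbb E|f_1(W_0)|\le\varepsilon$, and the range of $f_1$ has length at most one. From any state the chain refreshes with probability at least $1/m$. The lag-$j$ covariance of $f_1$ is therefore at most $\varepsilon(1-1/m)^j$ in absolute value. So $f_1$ contributes at most
$$\min\big\{2\varepsilon,\sqrt{2\varepsilon m/k}\big\}\le5\varepsilon(K_0/k)^\gamma=5k^{-\gamma}.$$
Thus $\rho(k)\le6k^{-\gamma}$ for every choice of signs.

*The error.* Choose the signs independently and uniformly. The pool contains a type-1 state in the query's cube $c$ with probability at most $\varepsilon^d(\varepsilon+n\lambda)\le1/2$. On the complementary event, $\sigma_c$ is independent of everything the method sees.

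Let $h$ be the query history. For $r\in[0,1]$, the two possible values of $F(r\mid h)$ differ by $2\operatorname{dist}(h,\partial c)$. For $r\notin[0,1]$, both are at distance at least $\varepsilon$ from $p$. The error averaged over $\sigma_c$ is therefore at least $\operatorname{dist}(h,\partial c)$.

Integrating over $h$ gives a Bayes risk of at least $c_d\varepsilon$, which proves the lower bound. ∎
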